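# Convex Null-Space Fitting: Efficient Realization of Stable Systems Near the Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate realization problem asks for a state-space model of given order from $n$ noisy Markov parameters. Its least-squares solutions can fail completely while the Cramér–Rao bound still predicts high accuracy. We show that this failure is avoidable. The setting is a stable multivariable system of known order, white Gaussian errors of variance $\sigma^2$, and an impulse response that has decayed to the noise level by the middle of the record. The Cramér–Rao bound on the angle between the true and estimated range spaces is of order $\sigma\kappa$, for an explicit condition number $\kappa$. We give a null-space fit based on one semidefinite program. It attains the Cramér–Rao bound, including its constant, once $n$ is large and $\sigma\kappa\sqrt{\log n}$ is small. Our constants depend only on the numbers of inputs and outputs, and not on the order or the poles. In this regime no estimator is more accurate in a local minimax sense, and no estimator can reduce the factor $\sqrt{\log n}$ uniformly over systems. Errors with a known, well-conditioned covariance are handled by two such programs and one weighted least-squares step.

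## I. Introduction

We study the linear time-invariant system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

with $n_x$ states, $n_u$ inputs, $n_y$ outputs and real Markov parameters $g_k=CA^kB$.

**Assumption 1 (System).** System (1) is stable and minimal, and $n_x$ is known.

The data are $Y_k=g_k+e_k$ for $0\le k<n$. We set $Y_k=e_k=0$ at all other lags.

**Assumption 2 (Record).** The length $n\ge2$ is even, and $\sum_{k\ge n/2}\|g_k\|_F^2\le\sigma^2$.

**Assumption 3 (Errors).** The entries of $e_0,\dots,e_{n-1}$ are independent $\mathcal N(0,\sigma^2)$ variables.

Assumption 3 is relaxed in Section V-B. When the Markov parameters are estimated from input-output data, $\sigma^2$ scales as the inverse of the sample size.

Classical methods recover $A$ from the range space of a Hankel matrix of the data [2], [3], or from its left null space. He, Xu, Ju, Rojas and Hjalmarsson [1] identified prototypes of these two approaches with total least-squares (TLS) and ordinary least-squares (OLS). They observed that either can be the better one, depending on the system. They also showed that weighted least-squares (WLS) has the smallest asymptotic variance of the three, provided that $n^{4+\epsilon}\sigma^2\to0$ for some $\epsilon>0$. Outside that regime all three can fail on an easy problem.

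**Example 1.** Let $n_x=n_u=n_y=1$ and $g_k=\sqrt{1-p^2}\,p^k$, with $1/2\le p\le1-(\log n)/n$ and $\sigma=n^{-1/8}$. Assumption 2 holds. The Hankel matrix of [1] has the two rows $Y^+=(Y_0,\dots,Y_{n-2})$ and $Y^-=(Y_1,\dots,Y_{n-1})$. As $n\to\infty$:

- $n^{-3/4}\|Y^+\|^2\to1$ in probability;
- $\|Y^+\|^2-\|Y^-\|^2=Y_0^2-Y_{n-1}^2$ is bounded in probability;
- $n^{-1/4}\langle Y^+,Y^-\rangle$ is asymptotically standard normal.

Hence the OLS pole tends to $0$, and the TLS pole tends to $\pm1$ with a random sign. The WLS weight built from a small pole estimate $\hat p$ is $I+O(|\hat p|)$, so any fixed number of WLS iterations started from OLS also tends to $0$. Yet the Cramér–Rao bound on the standard deviation of the pole is only about $\sigma(1-p^2)$.

This leads to three questions.

1. Which quantity decides whether a realization problem is ill-conditioned?
2. Up to what noise level can the Cramér–Rao bound be attained?
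3. Can one tractable algorithm reach that level for every system?

### A. Contribution

The results below hold under Assumptions 1–3, unless stated otherwise.

(1) We introduce a condition number $\kappa$, computable from three Lyapunov equations. Within a factor $n_x$, it is the reciprocal of the $H_2$ distance to the systems of lower order. We give an exact formula for that distance (Theorem 1).

(2) We formulate null-space fitting as a semidefinite program. When $(\sigma\kappa+1/n)\sqrt{\log n}$ is small, it yields with high probability a stable model of order exactly $n_x$. The error of this model is the efficient Gaussian term plus a remainder whose entire $H_2$ norm is a small fraction of $\sigma$ (Theorem 2). This is the main result. It needs no initial estimate, pole separation or bound on the order. It extends to a known, well-conditioned error covariance (Theorem 3).

(3) In the same regime we prove a matching local minimax bound at every system. We also exhibit systems with $\sigma\kappa\sqrt{\log n}\le9$ on which every estimator fails (Theorem 4).

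### B. Related Work

Weighted null-space fitting is asymptotically efficient for a fixed system [4]. The reliability of such asymptotic statements was examined in [5]. Their breakdown below a signal-to-noise threshold is classical in frequency estimation [6].

Finite-sample analyses of SVD-based realization [7], [8] do not give the Cramér–Rao constant. The parameter bounds of [7] also require the Hankel error to be small in spectral norm. For a fixed system and the full record, this means that $\sigma\sqrt n$ is small, whereas we need only $\sigma\sqrt{\log n}$ to be small. Convex denoising attains near-minimax rates without separation [9], but does not return a model of the prescribed order. Atomic-norm methods come within a logarithm of the Cramér–Rao bound for separated frequencies [10].

The global least-squares fit can be found from a multiparameter eigenvalue problem [11]. The closest convex method is that of Cifuentes [12], whose relaxation of structured TLS is exact for sufficiently small noise. We use a different relaxation and determine how small the noise must be.

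Several tools are borrowed. The view of a model as an all-pass filter that annihilates a Hankel matrix is developed in [13]. The Gram parametrization of filters is standard [14]. Lemma 1 adapts the Fourier formula for the degree of a circle map [15]. Our local coordinates are in the spirit of [16]. Theorem 1 uses frequency-weighted Hankel-norm approximation [17], whose link with $H_2$ approximation appears in [18]. An algebraic solution of scalar order-one reduction is given in [19].

### C. Structure

Section II recalls all-pass filters and the Cramér–Rao bound. Section III studies the condition number, Section IV presents the algorithm, and Section V states its statistical properties. Section VI concludes. The proofs are in the appendices.

### D. Notations

(1) A real matrix sequence $(F_k)_{k\in\mathbb Z}$ is identified with $F=\sum_kF_kz^k$ on the unit circle, and $F^*=\sum_kF_k^\top z^{-k}$. Its parts on the lags $k\ge0$ and $k<0$ are $[F]_+$ and $[F]_-$. It is *causal* if $[F]_-=0$ and *anticausal* if $[F]_+=0$. The projector $\chi$ keeps the lags $0,\dots,n-1$.

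(2) We write

$$\langle F,G\rangle=\sum_k\operatorname{tr}F_k^\top G_k,\quad \|F\|^2=\langle F,F\rangle,\quad \|F\|_1=\sum_k\|F_k\|,\quad |F|^2=\sum_k|k|\,\|F_k\|^2 .$$

For matrices and linear maps, $\|\cdot\|$ is the Frobenius (Hilbert–Schmidt) norm and $\|\cdot\|_{\rm op}$ is the operator norm.

(3) Positive constants $c$ and $K$ depend only on $(n_u,n_y)$ and may change between occurrences. We write $s\lesssim t$ for $s\le Kt$.

## II. Preliminaries on All-Pass Filters

### A. Range Space and Null Space

Let $P$ and $Q$ be the controllability and observability Gramians. Choose coordinates with $Q=I$, and choose $B_o,D_o$ so that $\begin{bmatrix}A&B_o\\C&D_o\end{bmatrix}$ is orthogonal. Put

$$\Psi=(I-zA)^{-1},\quad O=C\Psi,\quad X=\Psi B,\quad J=z\Psi B_o,\quad U=D_o+CJ .$$

The columns of $O$ are an orthonormal basis of the range space $\mathcal R$ of the infinite Hankel matrix of $g$. Let $\Pi$ be the orthogonal projector onto $\mathcal R$, applied column by column. Orthogonality of the completed matrix gives the standard identities

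$$UU^*=U^*U=I,\qquad O=UJ^*,\qquad [JJ^*]_+=\Psi,\qquad (I-\Pi)F=U[U^*F]_+ \tag{2}$$

for causal $F$. Thus the shifts of the all-pass filter $U$ span the left null space.

The same construction for the transposed system gives, after transposing back, an $n_u\times n_u$ all-pass filter $V$. The sequence $XV^*$ is anticausal. Every causal sequence with $n_u$ columns is an orthogonal sum $HX+hV$, with $H$ constant and $h$ causal.

For subspaces of equal dimension, we measure the error by

$$\Theta(\mathcal R',\mathcal R)=\|(I-\Pi')\Pi\|=\|\Pi'-\Pi\|/\sqrt2 .$$

This is the Euclidean norm of the vector of sines of the principal angles.

### B. The Cramér–Rao Bound

The systems of order $n_x$ near $g$ are parametrized by $(A+B_oH,\ B+\beta,\ C+D_oH)$. Their observability sequence is

$$O_H=O+U(I-HJ)^{-1}H\Psi . \tag{3}$$

The tangent space at $g$ is therefore $\mathcal T=\{O\beta+UHX\}$. Its orthogonal projector satisfies

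$$(I-\Pi_{\mathcal T})F=U[U^*FV^*]_+V \tag{4}$$

for causal $F$. Even with an infinite record, an unbiased estimate of $g$ has covariance at least $\sigma^2\Pi_{\mathcal T}$. We call

$$E=\Pi_{\mathcal T}e=O\beta_e+UH_eX \tag{5}$$

the *efficient error*. It is Gaussian, with covariance at most $\sigma^2\Pi_{\mathcal T}$.

At the bound, the rows of $H$ are independent $\mathcal N(0,\sigma^2P^{-1})$ vectors. By (3), the first-order angle is then $S=\|H\Psi\|$.

## III. Sensitivity Analysis

**Definition 1.** The *condition number* $\kappa$ of the realization problem is given by

$$\kappa^2=\sum_{k\ge0}\operatorname{tr}\big(P^{-1}A^kQ^{-1}(A^\top)^k\big).$$

It is invariant under changes of coordinates and under transposition of the system. For $Q=I$ we have $\kappa=\|P^{-1/2}\Psi\|$, and hence

$$\mathbb E S^2=n_y\sigma^2\kappa^2 .$$

So $\sigma\kappa$ is, up to $\sqrt{n_y}$, the angle predicted by the Cramér–Rao bound. In Example 1, $\kappa=1$ for every pole. The next theorem gives $\kappa$ a deterministic meaning.

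**Theorem 1.** Under Assumption 1, let $\gamma$ be the infimum of $\|g-g'\|$ over real stable systems $g'$ of order less than $n_x$. Then

$$\frac1\gamma=\max\big\{\|\ell\,\Psi v\|:\ \ell P\ell^\top=1,\ v^\top Qv=1\big\},\qquad \frac1\gamma\le\kappa\le\frac{n_x}{\gamma},$$

where $\ell$ is a real row vector and $v$ is a real column vector.

*Proof.* See Appendix A.

## IV. Optimal Realization

### A. A Convex Description of the Order

The OLS and TLS methods seek a filter $b$ of length $n_x+1$ that nearly annihilates the data. OLS fixes its last coefficient, and TLS fixes its norm. We instead allow a long filter with several channels and fix its total gain at every frequency.

Call a causal, stable, rational $n_y\times q$ function $b$ a *bank* if $bb^*=I$. The number $q$ is arbitrary. The *cost* and the *delay* of a bank are

$$\mathcal C(b)=\|[b^*Y]_+\|^2,\qquad D(b)=\sum_kk\|b_k\|^2 .$$

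The delay takes the place of the order, for the following reason.

**Lemma 1.** For every constant matrix $H$, we have $|HJ|=\|H\Psi\|$. In particular, $D(U)=n_x$. For a bank $b$, put $\theta=b^*U$ and $C_b=\sum_jb_j^\top CA^j$. Then $\theta^*\theta=I$ and

$$[b^*O]_+=C_b\Psi,\qquad [b^*g]_+=C_bX,\qquad \sum_{k\ge1}\theta_kz^k=C_bJ, \tag{6}$$

$$|\theta|^2=2\|C_b\Psi\|^2+D(b)-n_x . \tag{7}$$

*Proof.* See Appendix B.

If a bank with delay at most $n_x$ nearly annihilates $g$, then (7) forces $\theta$ to be nearly constant. The bank has then used up its delay and has almost no freedom left to fit the noise.

### B. The Algorithm

Let $m=2\lceil5n\log_2n\rceil$, and let $\mathcal H$ be the block Hankel matrix $(Y_{j+k})$ with $0\le j<m$ and $0\le k<n$. For banks of length $m$, the cost and the constraints are linear in the blocks $Z_{jk}=b_jb_k^\top$.

**Algorithm 1.**

1. *Null space.* Solve

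$$\begin{aligned}\min_{Z\succeq0}\quad&\operatorname{tr}(\mathcal H^\top Z\mathcal H)\\ \text{s.t.}\quad&\sum_kZ_{kk}=I,\qquad \sum_kZ_{k+j,k}=0\quad(1\le j<m),\\ &\sum_kk\operatorname{tr}Z_{kk}\le n_x+n^{-2}.\end{aligned} \tag{8}$$

   Factor $Z$ to obtain a bank $b$, and set $\tilde g=Y-b[b^*Y]_+$.

2. *Range space.* Take the $n_y$ leading eigenvectors of $Z$, scaled by the square roots of their eigenvalues, and split them into blocks $a_0,\dots,a_{m-1}$. Let $\hat{\mathcal R}$ be the space of square-summable solutions of $\sum_ja_j^\top u_{k+j}=0$, $k\ge0$. Write it as the column span of $\hat C(I-z\hat A)^{-1}$, using the stable deflating subspace of the companion pencil.

3. *Input matrix.* Choose $\hat B$ so that $\hat g=\hat C(I-z\hat A)^{-1}\hat B$ is the least-squares fit to $\tilde g$.

**Remark 1.** Program (8) has size $O(n_yn\log n)$, and its feasible set is bounded and contains a positive definite point. It involves neither $\sigma$ nor $\kappa$. Our proofs apply to any feasible point within $\sigma^2/n$ of the optimal cost. An interior-point method finds one in a number of operations polynomial in $n$, $n_u$, $n_y$ and $\log(2+\|Y\|/\sigma)$. The other steps are standard linear algebra.

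## V. Statistical Analysis

Throughout this section, $\lambda\ge1$ is a confidence parameter and

$$\rho=(\sigma\kappa+1/n)\sqrt{\log n},\qquad \varepsilon=(\lambda^3\rho)^{1/2}.$$

### A. Efficiency

**Theorem 2.** There are $c,K>0$, depending only on $(n_u,n_y)$, with the following property. Let Assumptions 1–3 hold, let $\varepsilon\le c$, and fix a matrix $\Lambda\in\mathbb R^{n_y\times n_x}$. With probability at least $1-Ke^{-\lambda^2}$, Algorithm 1 returns a stable system $\hat g$ of order exactly $n_x$ such that:

(a) its impulse response satisfies $\|\hat g-g-E\|\le K\varepsilon\sigma$;

(b) its range space satisfies $\big|\Theta(\hat{\mathcal R},\mathcal R)-\|H_e\Psi\|\big|\le K\varepsilon\sigma\kappa$;

(c) in suitable coordinates $\hat A=A+B_o\hat H$ and $\hat C=C+D_o\hat H$, where

$$|\langle\Lambda,\hat H-H_e\rangle|\le K\varepsilon\,\sigma\sqrt{\operatorname{tr}\Lambda P^{-1}\Lambda^\top}.$$

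On the same event, these conclusions hold for every global minimizer of $\|Y-g'\|$ over stable systems of order at most $n_x$.

*Proof.* See Appendix C.

**Remark 2.** The efficient error has norm about $\sigma\sqrt{n_x(n_u+n_y)}$, while the remainder in (a) carries no factor $n_x$. The bound in (c) is $K\varepsilon$ times the Cramér–Rao standard deviation of $\langle\Lambda,H\rangle$. For one output, the characteristic polynomial is affine in $H$. So (c) covers every linear combination of the coefficients studied in [1].

**Example 1 (Revisited).** Here $\rho\to0$. The pole error of Algorithm 1, divided by $\sigma(1-p^2)$, is asymptotically standard normal, uniformly over the stated range of $p$.

### B. Correlated Errors

Suppose now that $e$ is centered Gaussian with a known covariance $\Sigma$ satisfying $\sigma^2I/\varkappa\preceq\Sigma\preceq\sigma^2I$. Extend $\Sigma$ to $\bar\Sigma$ by $\sigma^2I$ on the lags $k\ge n$. The efficient error $E_\Sigma$ is the projection of $e$ onto $\mathcal T$ in the inner product defined by $\bar\Sigma^{-1}$. Its covariance is at most the inverse of $\Pi_{\mathcal T}\bar\Sigma^{-1}\Pi_{\mathcal T}$ on $\mathcal T$, and hence at most the Cramér–Rao bound.

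**Algorithm 2.**

1. Add independent $\mathcal N(0,\sigma^2I-\Sigma)$ noise to the data and run Algorithm 1. Let $\hat{\mathcal T}$ be the tangent space at its output.
2. Let $\check g$ be the WLS fit to $Y$ from the linear space $\hat{\mathcal T}$, with weight $\bar\Sigma^{-1}$.
3. Run Algorithm 1 on $\chi\check g$.

**Theorem 3.** Let Assumptions 1 and 2 hold with these errors, and allow $c,K$ to depend also on $\varkappa$. If $\varepsilon\le c$, then with probability at least $1-Ke^{-\lambda^2}$, Algorithm 2 returns a stable system of order $n_x$ with $\|\hat g-g-E_\Sigma\|\le K\varepsilon\sigma$.

*Proof.* See Appendix C.

### C. Lower Bounds

An *estimator* is now any measurable rule, possibly biased or randomized, that returns an $n_x$-dimensional subspace $\bar{\mathcal R}$.

**Theorem 4.**

(a) For each $\epsilon\in(0,1)$ there are $c_\epsilon,K_\epsilon>0$, depending only on $(\epsilon,n_u,n_y)$, with the following property. Let Assumptions 1–3 hold with $\rho\le c_\epsilon$. For every estimator and every $u>0$, there is a stable system $g'$ of order $n_x$ with

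$$\|g'-g\|\le K_\epsilon\sigma\sqrt{n_x},\qquad \Theta(\mathcal R',\mathcal R)\le K_\epsilon\sigma\kappa,$$

such that

$$\mathbb P_{g'}\big\{\Theta(\bar{\mathcal R},\mathcal R')\ge u-\epsilon\sigma\kappa\big\}\ge\mathbb P\{S\ge u\}-\epsilon .$$

(b) For all large even $n$ and every $\sigma>0$, there is a finite family of second-order single-input single-output systems that satisfy Assumptions 1 and 2 with $\rho\le9$. Under Assumption 3, every estimator has $\Theta(\bar{\mathcal R},\mathcal R)\ge1/2$ with probability at least $1/2$ on some member of the family.

*Proof.* See Appendix C.

**Remark 3.** Part (a) matches Theorem 2(b), including the constant. Part (b) shows that the condition on $\sigma\kappa\sqrt{\log n}$ is optimal up to a constant among conditions of this form.

There is also a consequence for each individual system. Let $n$ be large, and suppose that Assumption 2 holds at the level $\sigma_0=c/(\kappa\sqrt{\log n})$. Extra noise can be simulated, so part (a) at $\sigma_0$ applies to every $\sigma\ge\sigma_0$. At all these noise levels, every estimator has a local minimax error at least of order $1/\sqrt{\log n}$.

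## VI. Conclusion

For stable systems of known order, with Gaussian errors and a sufficiently long record, one convex null-space fit attains the Cramér–Rao bound as soon as the angle predicted by that bound is small compared with $1/\sqrt{\log n}$. In this regime there is no need to choose a method according to the system.

The constants have not been optimized, and we report no numerical experiments. Program (8) costs much more than one least-squares solve. For an individual system, the threshold is located only up to the factor $\sqrt{\log n}$. Undamped systems and the efficiency of subspace methods on raw input-output data are outside our results.

## Appendix A. Proof of Theorem 1

Take $Q=I$ and let $\kappa_0$ denote the maximum. Expanding $\|P^{-1/2}\Psi\|^2$ in orthonormal bases gives $\kappa_0\le\kappa\le n_x\kappa_0$. It remains to show that $\gamma=1/\kappa_0$.

Let $g'$ have order less than $n_x$, with all-pass filter $b=U'$. Some unit vector $v$ satisfies $Ov\perp\mathcal R'$. By (2), (6) and the definition of $\kappa_0$ applied to each row of $C_b$,

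$$1=\|C_b\Psi v\|\le\kappa_0\|C_bX\|=\kappa_0\|[b^*(g-g')]_+\|\le\kappa_0\|g-g'\|.$$

Conversely, let $\ell,v$ attain the maximum and put $x=\ell X$, so that $\|x\|=1$. For $\epsilon>0$, take a real rational spectral factor $\Omega$ with $\Omega^*\Omega=\kappa_0^{-2}x^*x+\epsilon I$, such that $\Omega$ and $\Omega^{-1}$ are supported on $k\le0$.

An input $u$ supported on $k\le0$ reaches the state $s=\sum_kA^kBu_{-k}$, and $[gu]_+=Os$, $[xu]_+=\ell\Psi s$. If $s$ is parallel to $v$, then

$$\|[gu]_+\|=\kappa_0^{-1}\|[xu]_+\|\le\|\Omega u\|.$$

The Hankel operator of $g\Omega^{-1}$ is therefore a contraction on a subspace of codimension $n_x-1$. Let $F$ be the approximant from Lemma 7(a). Then $g'=[[F]_+\Omega]_+=[F\Omega]_+$ has order less than $n_x$, and

$$\|g-g'\|^2\le\|(g\Omega^{-1}-F)\Omega\|^2\le\|\Omega\|^2=\kappa_0^{-2}+\epsilon n_u .$$

Let $\epsilon\to0$. ∎

## Appendix B. Proof of Lemma 1

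Since $\sum_jA^jB_oB_o^\top(A^\top)^j=I$,

$$|HJ|^2=\sum_{i,j\ge0}\|HA^{i+j}B_o\|^2=\sum_i\|HA^i\|^2=\|H\Psi\|^2.$$

Taking $H=C$ gives $D(U)=\|O\|^2=n_x$. We have $\theta^*\theta=U^*bb^*U=I$, and (6) follows by comparing coefficients.

Let $\partial=z\,d/dz$. The product rule, with $UU^*=I$ and $bb^*=I$, gives

$$\sum_kk\|\theta_k\|^2=\langle\partial\theta,\theta\rangle=\langle\partial b^*,b^*\rangle+\langle\partial U,U\rangle=n_x-D(b).$$

The positive lags contribute $|C_bJ|^2=\|C_b\Psi\|^2$ to this sum. This proves (7). ∎

## Appendix C. Statistical Analysis

### 1. Auxiliary Results

Let $K_0\ge1$ be the constant of Lemma 6, and put

$$\mu=K_0\lambda\sigma,\qquad \nu=\mu\sqrt{\log n},\qquad \delta=K_0\lambda\rho .$$

Then

$$\nu\kappa\le\delta,\qquad \sqrt{\log n}/n\le\delta,\qquad \delta\mu^2=K_0^3\varepsilon^2\sigma^2 . \tag{9}$$

Choosing $c$ small makes $\delta$ as small, and $n$ as large, as we need. "With high probability" means with failure probability $\lesssim e^{-\lambda^2}$.

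**(a) Row maps.** A *row map* is a linear map from two-sided $1\times n_u$ sequences to a Hilbert space, applied to matrix sequences row by row. It commutes with left multiplication by constant matrices. Define

$$\Gamma(F)=\Big(\sum_kF_kX_k^\top\Big)P^{-1},\qquad L(F)=\Gamma(F)\Psi .$$

Then $\Gamma(F)X$ is the projection of $F$ onto the row space of $X$. Moreover, $L(HX)=H\Psi$ and $\|L\|=\kappa$.

**(b) Decay.** By Assumption 2,

$$\|A^{n/2}\|=\|CA^{n/2}\Psi\|=\|L(CA^{n/2}X)\|\le\sigma\kappa\le1/4 .$$

By transposition, the same bound holds for $\tilde A=P^{-1/2}AP^{1/2}$. Both $A$ and $\tilde A$ are contractions, so the operator norms of their powers sum to at most $n$. It follows that

$$\|(I-\chi)g\|\le\sigma^2\kappa,\qquad \|U\|_1+\|V\|_1\lesssim n,\qquad \|F\|_1\lesssim n^2\|F\|\quad(F\in\mathcal T). \tag{10}$$

We also have

$$\|HJ\|_1\lesssim\sqrt{\log n}\,|HJ| . \tag{11}$$

For the lags $k\le n$ this is Cauchy–Schwarz. For $j\ge1$, the lags $jn<k\le(j+1)n$ contribute at most $\sqrt n\|HA^{jn}\|\le2^{1-j}\|H\Psi\|$. This argument needs only $Q=I$ and $\|A^{n/2}\|_{\rm op}\le1/2$.

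Finally,

$$\|(I-\chi)\Pi_{\mathcal T}\|\lesssim\sigma\kappa . \tag{12}$$

Indeed, the map $\beta\mapsto(I-\chi)O\beta$ has norm $\sqrt{n_u}\|A^n\|$. For the remaining tangent vectors $U\alpha$, with $\alpha=HX$, split $\alpha$ at lag $n/2$. The map from $\alpha$ to its late part has norm $\sqrt{n_y}\|\tilde A^{n/2}\|$. The early part drives the filter $U$ to a state $s$ at time $n/2$, through a contraction. The resulting output from time $n$ onward has norm $\|A^{n/2}s\|$, so this part contributes at most $\sqrt{n_u}\|A^{n/2}\|$.

**(c) Decomposition of the data.** Let $e_\parallel$ be the projection of $e$ onto $\chi\mathcal T$, and put $e_\perp=e-e_\parallel$. Then $e_\perp\perp\mathcal T$, and $E=\Pi_{\mathcal T}e_\parallel$ is independent of $e_\perp$. By (12), $\mathcal T$ and $\chi\mathcal T$ have the same dimension, so

$$\mathbb E\|e_\parallel-E\|^2=\sigma^2\|(I-\Pi_{\chi\mathcal T})\Pi_{\mathcal T}\|^2=\sigma^2\|(I-\chi)\Pi_{\mathcal T}\|^2\lesssim\sigma^4\kappa^2 .$$

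With $w=e_\parallel-E-(I-\chi)g$, we obtain with high probability

$$Y=g+E+e_\perp+w,\qquad \|w\|^2\lesssim\delta\mu^2 . \tag{13}$$

The proof of Theorem 2 uses only the following facts about the data:

- $Y=\chi Y$, and (13) holds;
- $E\in\mathcal T$ and $e_\perp\perp\mathcal T$ are causal and independent;
- both are linear in a standard Gaussian vector $\xi$ of dimension $\lesssim n$, with norms $\|\cdot\|\lesssim\sigma\|\xi\|$ and $\|\cdot\|_1\lesssim\sigma n^2\|\xi\|$.

The term $w$ may depend on the noise in any way.

**(d) The noise event.** Write

$$U^*E=\eta+\alpha,\qquad \alpha=H_eX,\qquad \tilde\alpha=\alpha V^*,\qquad e_\perp=UhV .$$

Here $\eta$ and $\tilde\alpha$ are anticausal, while $\alpha$ and $h$ are causal. By (10), Lemma 6 applies to all these sequences.

We work on the event where (N1) of that lemma holds for $\eta+\alpha$, $\tilde\alpha$, $hV$ and $h$, and where (N2) holds for the pair $(L,\alpha)$. In particular, $\|H_e\Psi\|\le\kappa\mu$. A bounded number of further high-probability events is added below. None of them depends on the bank.

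### 2. Three Lemmas

For a bank $b$, we write $\theta=b^*U$, $t=|\theta|$ and $d=[b^*(g+E)]_+$. Put $\mathcal C_0=\|e_\perp\|^2+2\langle w,e_\perp\rangle$, which does not depend on $b$. The first lemma shows that a feasible bank with large $d$ has a large cost.

**Lemma 2.** With high probability, every bank with $D(b)\le n_x+n^{-2}$ satisfies

$$t\lesssim\kappa(\|d\|+\mu)+1/n,\qquad \nu t\lesssim\delta(\|d\|+\mu), \tag{14}$$

$$\mathcal C(b)\ge\mathcal C_0+\tfrac12\|d\|^2-K\delta(\|d\|+\mu)^2 . \tag{15}$$

If $D(b)\le n_x$, the term $1/n$ in (14) can be omitted.

*Proof.* **Step 1: the size of $\theta$.** Put $x=C_bX$. Since $d=x+[\theta(\eta+\alpha)]_+$,

$$x=d'-\theta\alpha,\qquad d'=d-[\theta\eta]_++[\theta\alpha]_- . \tag{16}$$

By (N1), $\|d'\|\le\|d\|+\nu t$. The norm defined in Lemma 6 satisfies $\|\theta\|_\omega\le\sqrt{n_y}\,\mu+\nu t$. Applying $L$ to (16) and using (N2),

$$\|C_b\Psi\|\le\kappa(\|d'\|+\|\theta\|_\omega)\le\kappa(\|d\|+\sqrt{n_y}\,\mu)+2\delta t .$$

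By (7), $t\le\sqrt2\|C_b\Psi\|+1/n$, without the last term if $D(b)\le n_x$. Absorbing the term in $\delta t$ and using (9) gives (14). It also follows that

$$\|d'\|+\|\theta\|_\omega\lesssim\|d\|+\mu . \tag{17}$$

**Step 2: expansion of the cost.** Let $p=[b^*e_\perp]_-=[\theta hV]_-$, so that $\|p\|\le\nu t$. Multiplication by $b^*$ is an isometry. Hence

$$\mathcal C(b)-\mathcal C_0=\|d+[b^*w]_+\|^2+2\langle d,\theta hV\rangle-2\langle b^*w,p\rangle-\|p\|^2 .$$

The first term is at least $\frac12\|d\|^2-\|w\|^2$. By (13) and (14), it remains to prove that $|\langle d,\theta hV\rangle|\lesssim\delta(\|d\|+\mu)^2$.

Since $\theta^*\theta=I$, we have $\langle\theta\alpha,\theta hV\rangle=\langle\theta\tilde\alpha,\theta h\rangle=\langle\tilde\alpha,h\rangle=0$. Therefore

$$\langle d,\theta hV\rangle=\langle x,\theta hV\rangle+\langle[\theta\eta]_+,\theta hV\rangle-\langle[\theta\alpha]_-,p\rangle .$$

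Since $xV^*$ is anticausal, (16) gives

$$\langle x,\theta hV\rangle=\langle xV^*,[\theta h]_-\rangle=\langle d'V^*,[\theta h]_-\rangle+\langle[\theta\tilde\alpha]_+,\theta h\rangle .$$

By (N1), the terms $\langle[\theta\alpha]_-,p\rangle$ and $\langle d'V^*,[\theta h]_-\rangle$ are at most $\nu^2t^2$ and $\nu t\|d'\|$ in absolute value. Both bounds suffice.

**Step 3: the two remaining terms.** Both have the form $\langle[\theta\zeta]_+,\theta\zeta'\rangle$, where $(\zeta,\zeta')$ is $(\eta,hV)$ or $(\tilde\alpha,h)$. In each case $\zeta$ is an anticausal function of $E$, and $\zeta'$ is independent of $E$. Define the row map

$$M(F)=\Gamma(F)[J\zeta]_+ .$$

It depends only on $E$. By (N1) and Lemma 1, $\|M(F)\|\le\nu\|L(F)\|$, so $\|M\|\le\nu\kappa$. By (6) and (16),

$$[\theta\zeta]_+=M(x)=M(d')-M(\theta\alpha).$$

Condition on $E$ and apply (N2) to the adjoint $M^\dagger$ and the noise $\zeta'$. This gives

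$$|\langle M(d'),\theta\zeta'\rangle|=|\langle d',M^\dagger(\theta\zeta')\rangle|\le\nu\kappa\,\|d'\|\,\|\theta\|_\omega .$$

For the other part, let $\Phi_j(F)$ list the inner products of the row $F$ with the rows of $\omega_j^{-1/2}M(z^j\alpha)$, and put $\Phi=(\Phi_j)_{j\in\mathbb Z}$. This row map also depends only on $E$. By (N2) for $(L,\alpha)$,

$$\|\Phi\|^2=\sum_j\omega_j^{-1}\|M(z^j\alpha)\|^2\le\nu^2\kappa^2 .$$

A second conditional use of (N2) yields

$$|\langle M(\theta\alpha),\theta\zeta'\rangle|=\Big|\sum_j\omega_j^{1/2}\langle\theta_j,\Phi_j(\theta\zeta')\rangle\Big|\le\|\theta\|_\omega\|\Phi(\theta\zeta')\|\le\nu\kappa\|\theta\|_\omega^2 .$$

Now (9) and (17) give (15). ∎

The next two lemmas use the following observation. Let $f=HJ$ with $\|f\|_1\le1/2$, and put

$$a_H=U(I-f)^*=U-OH^\top .$$

This function is causal, and its determinant has the same winding number as $\det U$. By Lemma 5, $\mathcal K(a_H)$ has dimension $n_x$. By (2) and (3), $[a_H^*O_H]_+=0$ and $\Pi O_H=O$. So $\mathcal K(a_H)$ is the column span of $O_H$. Moreover, (2) gives

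$$[a_H^*(g+E)]_+=(H_e-H)X-f\alpha-[f\eta]_+ . \tag{18}$$

**Lemma 3.** There is a stable system $g^\circ=g+E+R$ of order at most $n_x$, depending only on $E$, with $\|R\|\le8\delta\mu$.

*Proof.* By (N2), $\|L(HJ\alpha)\|\le\nu\kappa\|H\Psi\|\le\frac12\|H\Psi\|$. The contraction principle gives a solution of

$$H=H_e-\Gamma(HJ\alpha)$$

with $\|H\Psi\|\le2\kappa\mu$. By (11), $f=HJ$ satisfies $\|f\|_1\lesssim\delta$, so $\|f\|_1\le1/2$.

For this $H$, the right side of (18) equals

$$r=-[f\tilde\alpha]_+V-[f\eta]_+ ,$$

and (N1) gives $\|r\|\le2\nu|f|\le4\delta\mu$. Put $R=-U(I-f)^{-1}r$. This sequence is causal, $\|R\|\le2\|r\|$, and $a_H^*R=-r$. Hence the columns of $g^\circ$ lie in $\mathcal K(a_H)$, and Lemma 5 applies. ∎

**Lemma 4.** Fix $\Lambda$. With high probability the following holds. Let $g'$ be any stable system of order at most $n_x$ with $\|g'-g-E\|\le\Delta\le\mu$. Then $g'$ has order $n_x$ and $|U'^*U|\lesssim\kappa\mu$. In coordinates with $Q'=I$, it satisfies $\|A'^{n/2}\|_{\rm op}\le1/2$. Furthermore,

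$$\|(I-\Pi')O+UH_e\Psi\|\lesssim\kappa(\Delta+\delta\mu), \tag{19}$$

and $\mathcal R'$ is the column span of $O_{H'}$ for some $H'$ with

$$|\langle\Lambda,H'-H_e\rangle|\lesssim(\Delta+\delta\mu)\sqrt{\operatorname{tr}\Lambda P^{-1}\Lambda^\top}. \tag{20}$$

*Proof.* Take $b=U'$, whose delay is the order of $g'$. Since $[b^*g']_+=0$, we have $\|d\|\le\Delta$. Then (14) gives $t\lesssim\kappa\mu$. Put $s=\|C_b\Psi\|$, so that $s\le t$. By (7), $n_x-D(b)\le s^2<1$. Thus $g'$ has order $n_x$.

By (2) and (6),

$$(I-\Pi')O=U'C_b\Psi=U\theta^*C_b\Psi ,$$

so $\Theta(\mathcal R',\mathcal R)=s$. The matrix $A'$ represents the left shift on $\mathcal R'$. Hence $\|A'^{n/2}\|_{\rm op}\le\|A^{n/2}\|_{\rm op}+s\le1/2$.

We may therefore apply (6) and (11) to the positive lags of $\theta$ and, with the two systems exchanged, to those of $\theta^*$. This gives $\|\theta-\theta_0\|_1\lesssim t\sqrt{\log n}\lesssim\delta$. By (16) and (N2),

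$$\|(C_b+\theta_0H_e)\Psi\|=\|L(d'-(\theta-\theta_0)\alpha)\|\le\kappa(\Delta+2\nu t).$$

On the unit circle, $\theta^*\theta_0-I=-\theta^*(\theta-\theta_0)$ has norm $\lesssim\delta$. Since $\|H_e\Psi\|\le\kappa\mu$, these bounds prove (19).

For (20), put $\vartheta=\theta_0^{-1}\theta-I$, so that $\|\vartheta\|_1\lesssim\delta$. The contraction principle gives a sequence $\varphi$, supported on $k\le0$ and with $\|\varphi\|_1\lesssim1$, such that $\varphi+\varphi\vartheta$ agrees with $I$ on the lags $k\le0$. Let $\psi=\varphi\theta_0^{-1}$. By (6),

$$\psi\theta=I-H'J,\qquad H'=-\sum_{j\ge0}\psi_{-j}C_bA^j .$$

Thus $f=H'J$ satisfies $|f|\lesssim s\lesssim\kappa\mu$ and $\|f\|_1\le1/2$.

Now $a_{H'}^*=\psi U'^*$ maps $\mathcal R'$ to anticausal sequences. Comparing dimensions, $\mathcal R'=\mathcal K(a_{H'})$. In particular $[a_{H'}^*g']_+=0$, so (18) and (N1) give

$$\|(H'-H_e)X+f\alpha\|\lesssim\Delta+\delta\mu .$$

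Let $\phi=\Lambda P^{-1}X$. Then $\langle\Lambda,H\rangle=\langle\phi,HX\rangle$ for all $H$, and $\|\phi\|^2=\operatorname{tr}\Lambda P^{-1}\Lambda^\top$. Apply (N2) to $\alpha$ and the row map that takes inner products with the rows of $\phi$. It gives $|\langle\phi,f\alpha\rangle|\lesssim\nu|f|\,\|\phi\|\lesssim\delta\mu\|\phi\|$, which proves (20). ∎

Lemmas 3 and 4, like (14), use only events that concern $E$.

### 3. Proof of Theorem 2

**Step 1: a feasible bank of low cost.** The remainder $R$ is independent of $e_\perp$, so $|\langle e_\perp,R\rangle|\lesssim\mu\|R\|$ with high probability. Hence

$$\|Y-g^\circ\|^2=\mathcal C_0-2\langle e_\perp,R\rangle+\|w-R\|^2\le\mathcal C_0+K\delta\mu^2 . \tag{21}$$

By Lemma 4, the all-pass filter $U^\circ$ of $g^\circ$ satisfies

$$\sum_{k\ge m/2}\|U_k^\circ\|_{\rm op}\le4n\,2^{-m/n}\le\tau:=4n^{-9}.$$

Put $b'=(1+\tau)^{-1}\sum_{k<m/2}U_k^\circ z^k$. Then $0\preceq I-b'b'^*\preceq4\tau I$ on the unit circle. By Lemma 7(b), $I-b'b'^*=b''b''^*$ for a real polynomial $b''$ of degree less than $m/2$.

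The bank $[\,b'\ \ z^{m/2}b''\,]$ has length at most $m$ and delay at most $n_x+4\tau n_ym\le n_x+n^{-2}$. It is therefore feasible for (8). Since $m/2\ge n$, its cost is

$$(1+\tau)^{-2}\|[U^{\circ*}Y]_+\|^2\le\|Y-g^\circ\|^2 .$$

**Step 2: the computed bank.** Let $b$ solve (8), up to a cost error of $\sigma^2/n\le\delta\mu^2$. Combining (15) with (21), and then using (14), gives

$$\|d\|^2\lesssim\delta\mu^2,\qquad t\lesssim\kappa\mu+1/n,\qquad \nu t\lesssim\delta\mu .$$

Since $bb^*=I$, we have $b[b^*Y]_+=e_\perp+b(d+[b^*w]_+-p)$. Therefore

$$\|\tilde g-g-E\|\le\|d\|+2\|w\|+\nu t\lesssim\sqrt\delta\,\mu . \tag{22}$$

**Step 3: the range space.** The sequence $\theta$ vanishes for $k\le-m$. Cauchy–Schwarz on its negative lags and (11) on its positive lags give $\|\theta-\theta_0\|_1\lesssim t\sqrt{\log n}\lesssim\delta$.

The polynomial in the second step of Algorithm 1 is $a=bv$, where $v$ contains the $n_y$ leading right singular vectors of the stacked coefficients of $b$. The stacked coefficients of $U\theta_0^\top$ have rank at most $n_y$, and $\|b-U\theta_0^\top\|=\|\theta-\theta_0\|\le t$. The Eckart–Young theorem gives

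$$\|(I-vv^\top)\theta\|=\|b(I-vv^\top)\|\le t .$$

Hence $\|(I-vv^\top)\theta\|_1\le t+\|\theta-\theta_0\|_1\lesssim\delta$.

Because $\theta^*\theta=I$, all singular values of $a^*U=v^\top\theta$ are at least $1-K\delta$ on the unit circle. This function also stays within $K\delta$ of a constant matrix, so its determinant has winding number zero. By Lemma 5, $\hat{\mathcal R}=\mathcal K(a)$ has dimension $n_x$, and

$$\|(I-\hat\Pi)(g+E)\|\le2\|v^\top d\|\le2\|d\| .$$

Since $\hat g=\hat\Pi\tilde g$, this bound together with (22) and (9) proves (a). Lemma 4, with $\Delta=K\sqrt\delta\,\mu$, then gives the order, (b) and (c).

**Step 4: global minimizers.** A global minimizer $g'$ equals $\Pi'Y=Y-U'[U'^*Y]_+$, and $\mathcal C(U')\le\|Y-g^\circ\|^2$. Step 2 thus applies with $b=U'$ and $\tilde g=g'$. Lemma 4 completes the proof. ∎

### 4. Proof of Theorem 3

Constants may now depend on $\varkappa$. By Theorem 2, the first step returns $g^{(1)}=g+E_1+R_1$, where $E_1\in\mathcal T$ is Gaussian and $\|R_1\|\lesssim\sqrt\delta\,\mu$. Let $\hat U,\hat V$ be the all-pass filters of $g^{(1)}$, and put $\theta=\hat U^*U$ and $\vartheta=V\hat V^*$. Lemma 4, applied to the system and to its transpose, gives $|\theta|+|\vartheta|\lesssim\kappa\mu$.

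Consider the Gaussian sequences

$$F_1=\sigma^2\bar\Sigma^{-1}(e-E_\Sigma)\perp\mathcal T,\qquad F_2=E_\Sigma-E_1\in\mathcal T .$$

By (10), Lemma 6 applies to $\zeta=U^*F_iV^*$. Formula (4) gives

$$\hat U^*\big((\Pi_{\mathcal T}-\Pi_{\hat{\mathcal T}})F_i\big)\hat V^*=[\theta[\zeta]_-\vartheta]_+-[\theta[\zeta]_+\vartheta]_- .$$

On the right side, each entry of $\zeta$ is multiplied by products of one entry of $\theta$ and one entry of $\vartheta$. These entries are bounded by $1$ on the unit circle. For a scalar $f$, the seminorm $|f|^2$ is the mean of $|f(z)-f(z')|^2/|z-z'|^2$ over the torus. So each product has seminorm at most $|\theta|+|\vartheta|$. Applying (N1) entry by entry gives

$$\|\Pi_{\hat{\mathcal T}}F_1\|+\|(I-\Pi_{\hat{\mathcal T}})F_2\|\lesssim\delta\mu .$$

Let $\hat\Pi_\Sigma$ be the weighted projector onto $\hat{\mathcal T}$. Since $g^{(1)}\in\hat{\mathcal T}$,

$$\check g-g-E_\Sigma=\hat\Pi_\Sigma(e-E_\Sigma)-(I-\hat\Pi_\Sigma)(F_2-R_1)-\hat\Pi_\Sigma(I-\chi)g .$$

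By the normal equations, the first term has norm at most $\|\Pi_{\hat{\mathcal T}}F_1\|$. Both $\hat\Pi_\Sigma$ and $I-\hat\Pi_\Sigma$ have operator norm at most $\sqrt\varkappa$, and the latter vanishes on $\hat{\mathcal T}$. Hence $\|\check g-g-E_\Sigma\|\lesssim\sqrt\delta\,\mu$.

By (10) and (12), $\|(I-\chi)(g+E_\Sigma)\|\lesssim\delta\mu$ with high probability. So $\chi\check g$ has the form (13), with $E=E_\Sigma$ and $e_\perp=0$. The proof of Theorem 2 applies to these data. ∎

### 5. Proof of Theorem 4

**(a)** We may assume that $u\le\sigma\kappa\sqrt{n_y/\epsilon}$. Otherwise the claim is trivial by Markov's inequality.

Draw $E_0=O\beta_0+UH_0X$ from $\mathcal N(0,M^2\sigma^2\Pi_{\mathcal T})$, where $M\ge1$ is a constant. Apply Lemmas 3 and 4 with $(E_0,M\sigma)$ in place of $(E,\sigma)$. With high probability they give a system $g^\circ=g+E_0+R$ of order $n_x$ with

$$\|R\|\lesssim\lambda^2M^2\rho\,\sigma,\qquad \|(I-\Pi)\Pi^\circ O-UH_0\Psi\|\lesssim\lambda^2M^2\rho\,\sigma\kappa . \tag{23}$$

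On this event we may also assume that $\|g^\circ-g\|\lesssim\lambda M\sigma\sqrt{n_x}$ and $\Theta(\mathcal R^\circ,\mathcal R)\lesssim\lambda M\sigma\kappa$. Off the event, set $g^\circ=g$.

Compare the data $Y=\chi g^\circ+e$ with the linear model $Y=\chi(g+E_0)+e$. By (23), the two joint laws of $(E_0,Y)$ differ in total variation by $\lesssim e^{-\lambda^2}+\lambda^2M^2\rho$.

In the linear model, the posterior of $E_0$ is Gaussian with covariance at least $\sigma^2M^2(1+M^2)^{-1}\Pi_{\mathcal T}$. By Anderson's inequality, any estimate of $UH_0\Psi$ has error at least $u(1-M^{-2})$ with probability at least $\mathbb P\{S\ge u\}$. Apply this to the estimate $(I-\Pi)\bar\Pi O$, and note that

$$\Theta(\bar{\mathcal R},\mathcal R^\circ)\ge\|(I-\Pi)(\bar\Pi-\Pi^\circ)O\| .$$

Choose $M$ and $\lambda$ large in terms of $\epsilon$, and then choose $c_\epsilon$ small. By (23), the claimed inequality holds on average over the systems $g^\circ$ from the good event. It therefore holds for one of them.

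**(b)** Let $r=1-n^{-1/2}$ and $s^2=\sigma^2(1-r^2)(\log n)/8$. Take $g_k=sr^k\cos(\omega k)$, where $\omega$ runs over a grid of spacing $n^{-1/4}$ in $[\pi/4,3\pi/4]$. Assumptions 1 and 2 hold for large $n$.

Realize $g$ with $A$ equal to $r$ times a rotation by $\omega$, $B=(s,0)^\top$ and $C=(1,0)$. Uniformly in $\omega$,

$$Q=\frac{I+o(1)}{2(1-r^2)},\qquad P=s^2\,\frac{I+o(1)}{2(1-r^2)},\qquad \kappa^2=(8+o(1))\frac{1-r^2}{s^2}.$$

Hence $\rho\to8$.

The normalized sequences $(re^{\pm i\omega})^k$ belonging to different grid points have inner products $O(n^{-1/4})$. The range spaces are therefore at mutual distance $\sqrt2-o(1)$, and an estimate with $\Theta<1/2$ identifies $\omega$.

There are at least $n^{1/4}$ grid points. Each data law has Kullback–Leibler divergence at most $\|g\|^2/(2\sigma^2)\le(\log n)/16$ from pure noise. By Fano's inequality, the average probability of misidentifying $\omega$ is at least $3/4-o(1)$. ∎

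## Appendix D. Technical Lemmas

**Lemma 5 (Kernel of a filter).** Let $a$ be a square, causal, stable rational function whose singular values on the unit circle are at least $s>0$. Let $\mathcal K(a)$ be the space of causal square-summable columns $u$ with $[a^*u]_+=0$. Its dimension is the winding number of $\det a$, and

$$\operatorname{dist}(u,\mathcal K(a))\le\|[a^*u]_+\|/s$$

for every causal $u$. A sequence with columns in $\mathcal K(a)$ is a stable system of order at most $\dim\mathcal K(a)$.

*Proof.* Multiplication by $a$ on causal sequences is bounded below by $s$, and its adjoint is $u\mapsto[a^*u]_+$. This gives the distance bound. The dimension follows from the index formula for block Toeplitz operators [22]. Finally, $\mathcal K(a)$ is invariant under the left shift, and square summability makes the shift stable on it. ∎

**Lemma 6 (Noise bounds).** Let $\xi$ be a standard Gaussian vector of dimension $\lesssim n$. Let $\zeta$ be a two-sided $n_y\times n_u$ sequence, linear in $\xi$, with $\|\zeta\|\lesssim\sigma\|\xi\|$ and $\|\zeta\|_1\lesssim\sigma n^4\|\xi\|$. Put

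$$\mu=K_0\lambda\sigma,\quad \nu=\mu\sqrt{\log n},\quad \omega_0=\mu^2,\quad \omega_k=\nu^2|k|\ \ (k\ne0),\quad \|f\|_\omega^2=\sum_k\omega_k\|f_k\|^2 .$$

If $K_0$ is large enough, each of the following holds with high probability, simultaneously for all $f$ with $n_y$ columns.

**(N1)** $\|[f[\zeta]_-]_+\|+\|[f[\zeta]_+]_-\|\le\nu|f|$.

**(N2)** For a fixed Hilbert–Schmidt row map $\Phi$,

$$\sum_k\omega_k^{-1}\|\Phi(z^k\zeta)\|^2\le\|\Phi\|^2,\qquad\text{and hence}\qquad \|\Phi(f\zeta)\|\le\|\Phi\|\,\|f\|_\omega .$$

*Proof.* A centered Gaussian vector $G$ in a Hilbert space satisfies $\|G\|^2\le4\lambda^2\,\mathbb E\|G\|^2$ with probability at least $1-\sqrt2e^{-\lambda^2}$.

For (N2), put $v_k=\mathbb E\|\Phi(z^k\zeta)\|^2$. The bound on $\|\zeta\|$ gives $v_k\lesssim\sigma^2\|\Phi\|^2$. Young's convolution inequality gives

$$\sum_kv_k\lesssim\|\Phi\|^2\,\mathbb E\|\zeta\|_1^2\lesssim\sigma^2n^9\|\Phi\|^2 .$$

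Splitting the sum at $|k|=n^9$, we obtain $\sum_kv_k/\omega_k\lesssim\sigma^2\|\Phi\|^2/\mu^2$. The Gaussian tail bound proves the first claim. The second follows from $\Phi(f\zeta)=\sum_kf_k\Phi(z^k\zeta)$ and Cauchy–Schwarz.

For (N1), it suffices by time reversal to bound the first term. Put $\psi(z)=\sum_{j\ge0}\zeta_{-1-j}z^j$ on the unit disc $\mathbb D$. For causal $u$, Cauchy–Schwarz gives

$$\langle f[\zeta]_-,u\rangle^2\le|f|^2\sum_{k\ge0}\frac{\|(u\psi^\top)_k\|^2}{k+1}\le\frac{|f|^2}{\pi}\int_{\mathbb D}\|u(z)\|^2\|\psi(z)\|^2\,d\mathrm{area}.$$

By Lemma 7(c), it is enough to show that

$$\Xi_I^2:=\frac1{|I|}\int_{Q_I}\|\psi(z)\|^2\,d\mathrm{area}\lesssim\lambda^2\sigma^2\log n$$

for all dyadic arcs $I$.

For $|I|<n^{-9}$, we have $\Xi_I^2\lesssim|I|\,\|\zeta\|_1^2\lesssim\lambda^2\sigma^2$ on the event $\|\xi\|^2\lesssim\lambda^2n$.

There are at most $2n^9$ other arcs. Since $\mathbb E\|\psi(z)\|^2\lesssim\sigma^2\min\{(1-|z|)^{-1},n^9\}$, each has $\mathbb E\,\Xi_I^2\lesssim\sigma^2\log n$. Integrating over the whole annulus that contains $Q_I$ shows that the seminorm $\Xi_I$ is $\lesssim\|\psi\|$. It is thus a $K\sigma$-Lipschitz function of $\xi$. Gaussian concentration and a union bound finish the proof. ∎

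**Lemma 7 (Classical results).**

(a) *Adamyan–Arov–Krein theorem* [20]. Let $G$ be a real rational matrix function with no poles on the unit circle. Suppose that $u\mapsto[Gu]_+$, acting on sequences supported on $k\le0$, is a contraction on a subspace of codimension $r$. Then there is a real $F$ such that $[F]_+$ is a stable system of order at most $r$ and $\|G-F\|_{\rm op}\le1$ on the unit circle.

(b) *Matrix Fejér–Riesz theorem* [14]. A matrix trigonometric polynomial of degree $r$, with real coefficients and positive semidefinite on the unit circle, equals $bb^*$ for a real matrix polynomial $b$ of degree at most $r$.

(c) *Carleson embedding theorem* [21]. Give the unit circle length $1$, and let $Q_I=\{rz:z\in I,\ 1-|I|\le r<1\}$. If a measure $\mathfrak m$ on $\mathbb D$ satisfies $\mathfrak m(Q_I)\le M|I|$ for every dyadic arc $I$, then $\int\|u(z)\|^2\,d\mathfrak m\le KM\|u\|^2$ for every causal $u$, with an absolute constant $K$.
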